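# Secure Lossy Source Coding with a General Secret: Helper Models, Layered Gray-Wyner Models, and a Three-Receiver Example with No Finite-Letter Formula

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study discrete memoryless source coding over a public link, which an eavesdropper reads, and one private link per legitimate receiver. Benammar and Zaidi found the rate-distortion-equivocation region for one or two receivers in two cases: the secret is the whole source, or every receiver reproduces it losslessly. We relax these assumptions. For one receiver (the *Helper* model), we find the region for every secret and every distortion measure. For any number of receivers (the *Gray-Wyner* model), we find a single-letter region when each receiver i) has a demand that concerns the secret alone, ii) recovers losslessly all that the encoder knows about the secret, or iii) belongs to one chain of nested lossless demands, arbitrarily related to the secret. The last receiver of the chain may be lossy if there is no receiver of the second kind. The secret may be hidden from the encoder, and the eavesdropper may have side information. This formula contains the four earlier regions. We then show that some restriction is unavoidable. For a five-letter source and three receivers, we find the largest equivocation exactly along a segment of optimal rates. It is piecewise linear with infinitely many corners, so that region has no finite-letter formula with bounded auxiliary alphabets.

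## I. Introduction

In Shannon's cipher system [2], the data to be delivered and the data to be protected coincide. Yamamoto [3] separated the two: one source component is described to a receiver, and a correlated component is concealed from whoever reads the description. Benammar and Zaidi [1] added private links to this model, for one receiver and for the two receivers of a Gray-Wyner network [4].

Their four regions tie the secret to the demands. In [1, Theorems 1 and 4], the secret contains everything that is demanded. In [1, Theorems 2 and 5], every demand contains the secret. This paper asks how far that tie can be loosened.

### *A. Helper Model and Contributions*

The problem left open in [1, Section II-D] is to deliver only $S_1^n$, lossily, while protecting only $S_0^n$. Theorem 1 solves it, also for a secret that the encoder does not see and an eavesdropper with side information. No notion of common information is needed.

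### *B. Gray-Wyner Model and Contributions*

Our main result, Theorem 2, is a single-letter region for the *layered* instances of Definition 3, with any number of receivers. For two receivers it improves on [1] as follows.

- In [1, Theorem 5], both receivers must recover the secret. We require this of only one, provided the other is lossless. That receiver may demand any function of the source.
- In [1, Theorem 4], both demanded sources must be part of the secret. We require this of only one. The other receiver may have any lossy demand.

Theorem 3 treats a three-receiver instance that is not layered. We determine its optimal equivocation along a segment of rates and deduce that no finite-letter formula describes its region. Thus no single-letter theorem with bounded auxiliary alphabets covers all instances with three or more receivers.

### *C. Related Work*

The closest one-receiver results use a shared key in place of a private link. Yamamoto [5] found the key rate needed to send one source losslessly and hide another. Lossy models with a key are treated by Schieler and Cuff [6] and, with a hidden source and side information, by Günlü *et al.* [7]. Theorem 1 is a private-link counterpart of these works. Our main contributions are Theorems 2 and 3.

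Li and El Gamal [8, Proposition 4] characterized the asymptotic information that a message can carry about two sources and about their pair. This covers lossless instances built from two source components. Tandon *et al.* [9] studied Gray-Wyner networks with privacy between the receivers.

Our layered binning is related to scalable coding with side information [10], [11], where the assumption of one lossless decoder also leads to exact regions. Our converse uses the telescoping identity of Körner and Marton [12].

Finite-letter formulas have been ruled out for certain channels with memory [13], and network coding solvability is undecidable [14]. O-minimality was applied to a capacity function in [15]. Theorem 3 starts from the entropy form of an inequality of Kane and Tao [16]. The new step is to determine how much secrecy its near-extremizers allow.

### *D. Outline and Notation*

Section II treats the Helper model and Section III the Gray-Wyner model. The theorems are proved in the appendices.

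All alphabets are finite, logarithms are binary, $h_2$ is the binary entropy, and $[x]^+=\max\{x,0\}$. We write $U-X-S$ for a Markov chain. An *erased copy* of $Z$ equals $Z$ with some probability and an erasure symbol otherwise, the choice being independent of all other variables. Typicality is robust typicality as in [17].

In the main text, $S_0,S_1,S_2$ are source components as in [1]. In the appendices, $S_i$ is the secret at time $i$.

## II. Secure Lossy Helper Problems

### *A. System Model and Definitions*

Let $(X^n,S^n)$ be i.i.d. with p.m.f. $P_{XS}$. The encoder observes $X^n$. The secret $S$ may be a component of $X$, but need not be.

The eavesdropper observes the public message and $E^n$, where $E$ is a function of $S$. This allows arbitrary memoryless side information, because replacing $S$ by $(S,E)$ does not change the equivocation.

The receiver has a lossless demand $A_1=a_1(X)$, possibly constant, and a distortion measure $d_1:\mathcal X\times\mathcal Y_1\to[0,\infty)$. It is called *lossless* if $\mathcal Y_1$ is a singleton and $d_1=0$. For a reconstruction variable $Y_1$ we put $Z_1=(A_1,Y_1)$.

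**Definition 1.** *A code consists of an encoder $X^n\mapsto(W,W_1)$, which may be randomized, and a decoder $(W,W_1)\mapsto(\hat A_1^n,Y_1^n)$. A nonnegative tuple $(R,R_1,D_1,\Delta)$ is achievable if some sequence of codes satisfies*

$$\log|\mathcal W|\le nR+o(n),\qquad \log|\mathcal W_1|\le nR_1+o(n),\qquad \mathbb P(\hat A_1^n\ne A_1^n)\to0,$$

$$\sum_{i=1}^n\mathbb E\,d_1(X_i,Y_{1,i})\le nD_1+o(n),\qquad H(S^n|W,E^n)\ge n\Delta-o(n).$$

The set of achievable tuples is closed by a diagonal argument and convex by time-sharing.

### *B. Helper Model with a General Secret*

*1) Rate-Distortion-Equivocation Region:*

**Theorem 1.** *A tuple $(R,R_1,D_1,\Delta)$ is achievable if and only if*

$$R\ge I(X;U),\quad R_1\ge I(S;Z_1|U),\quad R+R_1\ge I(X;U,Z_1),\quad \Delta\le H(S|E,U) \tag{1}$$

*for some $(U,Y_1)-X-S$ with $\mathbb E\,d_1(X,Y_1)\le D_1$.*

*Proof.* See Appendix A. □

**Corollary 1.** *If $E$ is constant, the region consists of the tuples with*

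$$R+R_1\ge I(X;Z_1),\qquad \Delta\le\min\{H(S),\,H(S|Z_1)+R_1\} \tag{2}$$

*for some $Y_1-X-S$ with $\mathbb E\,d_1(X,Y_1)\le D_1$.*

*Proof.* Necessity follows from (1) and $H(S|U)\le H(S|Z_1)+I(S;Z_1|U)$.

For sufficiency, take $U$ constant if $R_1\ge I(S;Z_1)$. Otherwise let $U$ be a copy of $Z_1$ erased with probability $\tau=R_1/I(S;Z_1)$. Then $I(S;Z_1|U)=R_1$ and $H(S|U)=H(S|Z_1)+R_1$. Also,
$$I(X;U)=(1-\tau)I(X;Z_1)\le I(X;Z_1)-R_1\le R. \qquad\square$$

**Remark 1.** Let $X=(S_0,S_1)$ and let $E$ be constant. With $S=X$ and $A_1$ constant, (1) gives [1, Theorem 1]. With $S=A_1=S_0$, (2) gives [1, Theorem 2]. With $S=S_0$ and $A_1$ constant, (2) answers the question of [1, Section II-D].

*2) Binary Example:* In the last setting, let $(S_0,S_1)$ be doubly symmetric binary with crossover probability $p$, and use Hamming distortion on $S_1$. By symmetry and convexity, it suffices to let $Y_1$ differ from $S_1$ with probability $a$ when $S_0=S_1$, and with probability $b$ otherwise. The region is the union over $a,b\in[0,1]$ of

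$$D_1\ge(1-p)a+pb,\qquad R+R_1\ge1-(1-p)h_2(a)-p\,h_2(b),$$
$$\Delta\le\min\{1,\;R_1+h_2((1-p)a+p(1-b))\}.$$

For $p+D_1\le1/2$, the least private rate that permits $\Delta=1$ is $1-h_2(p+D_1)$.

## III. Secure Lossy Gray-Wyner Problems

### *A. System Model and Definitions*

There are now $K$ receivers. Receiver $j$ gets $W$ and a private message $W_j$ of rate $R_j$. It has its own $A_j$, $d_j$, $D_j$ and $Z_j=(A_j,Y_j)$. Achievability means that the conditions of Definition 1 hold for every receiver.

**Definition 2.** *Receiver $j$ is* covered *if $a_j(X)$ and $d_j(X,\cdot)$ depend on $X$ only through a function $G_j$ of $X$ that is almost surely also a function of $S$. It is* informed *if $X-A_j-S$.*

When $S$ is a component of $X$, a covered receiver asks only about $S$. An informed receiver then recovers $S$ losslessly and may ask for anything else in addition.

**Definition 3.** *An instance is* layered *if, after renumbering, its receivers can be partitioned into a set $\mathcal K_{\rm c}$ of covered receivers, a set $\mathcal K_{\rm i}$ of informed receivers, and a chain $1,\dots,m$ with $m\ge0$, such that:*

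i) *for $1\le j<m$, receiver $j$ is lossless and $A_j$ is a function of $A_{j+1}$;*

ii) *if $m\ge1$ and $\mathcal K_{\rm i}\neq\emptyset$, receiver $m$ is lossless too.*

*The* level *$\ell(j)$ is $0$ on $\mathcal K_{\rm c}$, $j$ on the chain, and $m+1$ on $\mathcal K_{\rm i}$.*

No relation between the chain and the secret is assumed.

### *B. Gray-Wyner Model with Layered Demands*

*1) Rate-Distortion-Equivocation Region:*

**Theorem 2.** *For a layered instance, $(R,(R_j),(D_j),\Delta)$ is achievable if and only if*

$$\Delta\le H(S|E,U_0), \tag{3a}$$
$$R\ge I(S;U_0)+I(X;U_{m+1}|S), \tag{3b}$$
$$R_j\ge I(S;U_{\ell(j)}|U_0)+I(X;Z_j|U_{\ell(j)}),\qquad 1\le j\le K, \tag{3c}$$

*for some $(U_0,\dots,U_{m+1},Y_1,\dots,Y_K)-X-S$ such that each $U_\ell$ is a function of $U_{\ell+1}$ and $\mathbb E\,d_j(X,Y_j)\le D_j$ for all $j$. One may take $|\mathcal U_\ell|\le(|\mathcal X|+2K+3)^{\ell+1}$.*

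*The direct part holds for every instance, every $m$, every assignment of levels in $\{0,\dots,m+1\}$, and arbitrary finite auxiliary alphabets.*

*Proof.* The proof is in Appendix B; we summarize the code here. The description $U_0^n$ is public. Each later layer is split in two. The public part is just long enough for an observer who knows $S^n$ to identify the layer, and the rest goes privately to the receivers that need it. Almost all of this public part is new to such an observer, so it reveals almost nothing more about $S^n$. □

**Remark 2.** Let $E$ be constant and $m=0$. Taking $S=X$, with both receivers covered, gives [1, Theorem 4].

Now take $S=A_1=A_2=S_0$, with both receivers informed, and put $\rho=H(S_0|U_0)$. Then (3) reads

$$\Delta\le\rho,\qquad R\ge H(S_0)-\rho+I(X;U_1|S_0),\qquad R_j\ge\rho+I(X;Y_j|S_0,U_1).$$

Any $\rho\in[0,H(S_0)]$ is obtained, without changing the other terms, by letting $U_0$ be an erased copy of $S_0$ and adjoining it to $U_1$. Eliminating $\rho$ gives [1, Theorem 5].

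The next case removes the secret from one of the two demands.

**Corollary 2.** *Let $X=(S_0,S_1,S_2)$, $S=S_0$, and let $E$ be constant. Receiver 1 wants only $S_1$, losslessly. Receiver 2 wants $S_0$ losslessly and $S_2$ within distortion $D_2$. The region is*

$$\Delta\le H(S_0|U_0),\qquad R\ge I(S_0;U_0)+I(S_1,S_2;U_2|S_0),$$
$$R_1\ge I(S_0;U_1|U_0)+H(S_1|U_1),\qquad R_2\ge H(S_0|U_0)+I(S_1,S_2;Y_2|S_0,U_2),$$

*over nested $U_0,U_1,U_2$ and $Y_2$ with $\mathbb E\,d_2(S_2,Y_2)\le D_2$.*

*2) Binary Example:* Let $S_0$ be a fair bit and $S_j=S_0\oplus N_j$, where $N_1,N_2$ are Bernoulli$(p)$ and $S_0,N_1,N_2$ are independent. Take Hamming distortion, $D_2=0$ and $\Delta=1$ in Corollary 2. Then $U_0$ is independent of $S_0$. With $x_j=H(N_j|S_0,U_2)\in[0,h_2(p)]$, the constraints imply

$$R_1\ge1-h_2(p)+x_1,\qquad R_2\ge1+x_2,\qquad R\ge2h_2(p)-x_1-x_2.$$

All three are tight if $U_0$ is constant, $U_1$ is an erased copy of $S_1$, and $U_2$ adds an erased copy of $S_2$. The region is therefore

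$$R_1\ge1-h_2(p),\qquad R_2\ge1,\qquad R\ge[1-R_1]^++[1+h_2(p)-R_2]^+.$$

A code that also delivers $S_0$ to receiver 1, as in [1], needs $R_1\ge1$.

### *C. Gray-Wyner Model with Three Incomparable Demands*

Let $T$ be uniform on $\{1,2,3\}$. Receiver $j\in\{1,2,3\}$ is lossless and wants $A_j=\mathbb 1(T=j)$. The secret is $S=(1-A_1)N_0$, where $N_0$ is an independent fair bit. The encoder observes $X=(T,S)$, which takes five values, and $E$ is constant.

For $0<r\le1$, let $\Delta^*(r)$ be the largest equivocation achievable at

$$R=(1-r)\log3,\qquad R_1=R_2=R_3=r\,h_2(1/3). \tag{4}$$

Given $A_1$, let $O_1,O_2,\dots$ be independent outputs of the channel $P_{S|A_1}$. The variable $\max_{t\le k}O_t$ is a sufficient statistic of $O^k$ for $A_1$, so

$$C_k:=I(A_1;O^k)=h_2\!\left(\tfrac23(1-2^{-k})\right)-\tfrac23h_2(2^{-k}).$$

The increments $\gamma_t=C_t-C_{t-1}\ge0$ satisfy

$$\gamma_t-\gamma_{t+1}=I(O_t;O_{t+1}|O^{t-1})>0. \tag{5}$$

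The inequality is strict because $A_1$ is still random when $O^{t-1}$ is all zero.

**Theorem 3.** *For this instance, every integer $k\ge1$ and every $r\in[\frac1{k+1},\frac1k]$,*

$$\Delta^*(r)=\tfrac23+rC_k+(1-kr)(C_{k+1}-C_k). \tag{6}$$

*That is, $\Delta^*$ interpolates linearly between the points $(1/k,\;2/3+C_k/k)$.*

*Proof.* The proof is in Appendix C. At $r=1/k$, the public description groups the time indices into sets of size $k$ on which $T^n$ is constant. The converse extracts disjoint information sets from an arbitrary code and shows that the $t$-th set contributes at most $\gamma_t$ per index. □

By a *finite-letter formula* we mean a description of a region by finitely many p.m.f.s on fixed finite alphabets and finitely many real polynomial inequalities in rates, probabilities and entropies, joined by logical connectives and quantifiers. This allows any fixed number of source copies, auxiliary variables of bounded cardinality, Markov conditions, closures and convex hulls.

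**Corollary 3.** *The rate-equivocation region of this instance has no finite-letter formula.*

*Proof.* By Wilkie's theorem [18], every subset of $\mathbb R$ that is first-order definable with real parameters in $(\mathbb R,+,\cdot,<,\exp)$ is a finite union of points and intervals. A finite-letter formula would make $\Delta^*$ definable, and hence also the set of $r\in(0,1)$ where it is not differentiable.

The slope in (6) is $C_k-k\gamma_{k+1}$, which is strictly increasing in $k$ by (5). So that set is $\{1/k:k\ge2\}$, a contradiction. □

### *D. Digression*

Two kinds of two-receiver instances are not layered, and we do not settle them. In the first, neither receiver is covered or informed, and the two do not form a chain. In the second, an informed receiver that is not covered is paired with a lossy receiver that is neither, and again the two do not form a chain. Corollary 3 uses three receivers and makes no claim about these cases.

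## Appendix A
## Proof of Theorem 1

We use Theorem 2, whose proof does not depend on this appendix. If $(U,Z)-X-S$ and $U_0$ is a function of $U$, then $I(X;Z|U)=I(X,S;Z|U)$. Hence

$$I(S;U|U_0)+I(X;Z|U)=I(S;U,Z|U_0)+I(X;Z|S,U). \tag{7}$$

A single receiver is a layered instance with $m=1$. By (7), the constraints (3) imply
$$R\ge I(X;U_0),\qquad R_1\ge I(S;Z_1|U_0),\qquad R+R_1\ge I(X;U_1,Z_1).$$
This gives (1) with $U=U_0$.

Conversely, the rate constraints in (1) are the constraints (12) below, with $m=1$ and $U_0=U$. The construction following (12) turns them into (3). □

## Appendix B
## Proof of Theorem 2

### *A. Proof of Converse*

Take a sequence of codes. Put $R'=H(W)/n$ and $R_j'=H(Z_j^n|W)/n$. Then $R'\le R+o(1)$, and Fano's inequality gives $R_j'\le R_j+o(1)$.

Let $Q$ be an independent uniform time index. Set $(X,S,Y_j)=(X_Q,S_Q,Y_{j,Q})$ and

$$U_0=(Q,W,S_{Q+1}^n),\qquad U_j=(U_0,A_j^{Q-1})\ \ (1\le j\le m),\qquad U_{m+1}=(U_0,X^{Q-1}).$$

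These variables are nested and satisfy the required Markov chain. The distortions are those of the code. Note that, given $X^{i-1}$, the sequence $S^{i-1}$ is independent of $(X_i^n,S_i^n)$ and the messages.

*Equivocation and public rate.* The chain rule gives $H(S^n|W)=nH(S|U_0)$ and $H(E^n|W)\ge nH(E|U_0)$. Subtracting,

$$H(S^n|W,E^n)\le nH(S|E,U_0). \tag{8}$$

Also,

$$nR'\ge I(S^n;W)+\sum_iI(X_i;W|S^n,X^{i-1})=n\big[I(S;U_0)+I(X;U_{m+1}|S)\big]. \tag{9}$$

*Covered receivers.* For every $j$,

$$nR_j'\ge I(S^n;Z_j^n|W)=\sum_iI(S_i;Z_j^n|W,S_{i+1}^n)\ge nI(S;Z_j|U_0). \tag{10}$$

For $j\in\mathcal K_{\rm c}$, this gives $R'_j\ge I(G_j;Z_j|U_0)$. Redraw $Y_j$ from $P_{Y_j|G_j,U_0}$ with fresh randomness. The distortion and $I(G_j;Z_j|U_0)$ are unchanged, and the latter now equals $I(X;Z_j|U_0)$. This is (3c).

*Informed receivers.* Here $H(S^n|W,Z_j^n)\le nH(S|A_j)=nH(S|X)$. Therefore

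$$\begin{aligned}nR_j'&\ge I(S^n;Z_j^n|W)+\sum_iI(X_i;Z_{j,i}|W,S^n,X^{i-1})\\&\ge n\big[I(S;X|U_0)+I(X;Z_j|S,U_{m+1})\big].\end{aligned}$$

Since $I(S;X|U_0)\ge I(S;U_{m+1},Z_j|U_0)$, identity (7) gives (3c).

*Lossless receivers of the chain.* Summing $H(A_j^i,S_{i+1}^n|W)-H(A_j^{i-1},S_i^n|W)$ over $i$ gives

$$H(A_j^n|W)-H(S^n|W)=n\big[H(A_j|U_j)-H(S|U_j)\big]. \tag{11}$$

Thus $R_j'=I(S;U_j|U_0)+H(A_j|U_j)$, which is (3c).

*A lossy last receiver.* In this case $\mathcal K_{\rm i}=\emptyset$, so we are free to redefine $U_m$ and $U_{m+1}$. Write $U=U_{m-1}$, $Z=Z_m$, and

$$\alpha=I(S;U_0)+I(X;U|S),\qquad \beta=I(S;U,Z|U_0),\qquad \kappa=I(X;Z|S,U).$$

Then $\alpha+\beta+\kappa=I(X;U,Z)$. We claim that

$$R'\ge\alpha,\qquad R_m'\ge\beta,\qquad R'+R_m'\ge\alpha+\beta+\kappa. \tag{12}$$

The first bound follows from (9). The sequence $A_{m-1}^n$, taken to be constant if $m=1$, is a function of $Z^n$. So the sum in (10) is at least $n\beta$, which is the second bound. For the same reason,

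$$n(R'+R_m')\ge I(X^n,S^n;W,Z^n)=\sum_iI(X_i,S_i;W,Z^n,X_{i+1}^n,S_{i+1}^n)\ge nI(X;U,Z).$$

By (12), some $\theta\in[0,1]$ satisfies $R'\ge\alpha+\theta\kappa$ and $R_m'\ge\beta+(1-\theta)\kappa$. Let $U_m=U_{m+1}$ consist of $U$ and a copy of $Z$ erased with probability $1-\theta$. The right side of (3b) becomes $\alpha+\theta\kappa$. By (7), the right side of (3c) for $j=m$ becomes $\beta+(1-\theta)\kappa$. The other constraints are unaffected.

*Cardinalities and the limit.* We may assume that $Y_j$ is drawn from $(X,U_{\ell(j)})$. Regard the values of $U_0,\dots,U_{m+1}$ as the nodes of a rooted tree. Starting at the root, reweight the children of each node, keeping the conditional laws given each child fixed. Preserve the conditional p.m.f. of $X$ at the node. Preserve also the contributions of the deeper levels to

$$H(S|U_0),\quad H(S|E,U_0),\quad H(X|S,U_{m+1}),\quad I(X;Z_j|U_{\ell(j)})-H(S|U_{\ell(j)}),\quad \mathbb E\,d_j .$$

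These are at most $|\mathcal X|+2K+2$ averages. By Carathéodory's theorem, $|\mathcal X|+2K+3$ children per node suffice. The resulting set of p.m.f.s is compact, so a subsequential limit removes the $o(1)$ terms.

### *B. Proof of Achievability*

Fix the auxiliary variables, any levels, and $\delta>0$. Put $L=m+1$. The typicality parameters increase from one encoding stage to the next, and are small enough that all resulting errors in exponents are below $\delta$.

*Codebook Generation:*

i) Draw $2^{n(I(X;U_0)+\delta)}$ words $u_0^n$ from $P_{U_0}^n$.

ii) For $1\le\ell\le L$, draw for each word of layer $\ell-1$ a family of $2^{n(I(X;U_\ell|U_{\ell-1})+\delta)}$ children from $P^n_{U_\ell|U_{\ell-1}}$.

iii) For each $j$ and each word of layer $\ell(j)$, draw $2^{n(I(X;Z_j|U_{\ell(j)})+\delta)}$ words $z_j^n$ from $P^n_{Z_j|U_{\ell(j)}}$.

iv) For each $\ell\ge1$, label the child indices by pairs $(b_\ell,c_\ell)$ through an independent, uniformly random injection. The label $b_\ell$ has rate $I(X;U_\ell|S,U_{\ell-1})+3\delta$, and $c_\ell$ has rate $I(S;U_\ell|U_{\ell-1})$. These rates sum to $I(X;U_\ell|U_{\ell-1})+3\delta$, so injections exist.

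*Encoding:* The encoder successively selects $u_0^n$, a child $u_1^n$, and so on, each time taking the first candidate jointly typical with $X^n$ and the earlier layers. It selects each $z_j^n$ in the same way, given $u^n_{\ell(j)}$.

By the covering lemma, all selections succeed with probability tending to one. By the conditional typicality lemma, $(X^n,S^n,u_L^n)$ is then typical with probability tending to one [17].

The public message is the index of $u_0^n$ together with $b_1,\dots,b_L$. Private link $j$ carries $c_1,\dots,c_{\ell(j)}$ and the index of $z_j^n$. Up to $O(\delta)$, the public rate is

$$I(X;U_0)+I(X;U_L|S,U_0)=I(S;U_0)+I(X;U_L|S), \tag{13}$$

and the private rates are those in (3c).

*Decoding:* Receiver $j$ inverts the injections up to level $\ell(j)$ and outputs $z_j^n$. Joint typicality makes its first component equal to $A_j^n$. It also gives expected distortion at most $D_j+O(\delta)$.

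*Equivocation Analysis:* Consider an observer who knows $(S^n,W)$ and has identified $u_{\ell-1}^n$. It lists the children of $u^n_{\ell-1}$ that are jointly typical with $(S^n,u_{\ell-1}^n)$.

These children played no part in the selection of $u_{\ell-1}^n$. By the joint typicality lemma, the expected list size is at most $2^{n(I(X;U_\ell|S,U_{\ell-1})+2\delta)}$. The list and the selected child are independent of the injection, and two given indices share their $b$-label with probability at most the reciprocal of the number of such labels. So a wrong member of the list has label $b_\ell$ with probability at most $2^{-n\delta}$.

Thus the observer finds $u_L^n$ with probability tending to one. Fix codebooks for which all the failure probabilities above vanish. Counting conditionally typical sequences gives

$$H(X^n|S^n,W)\le n[H(X|S,U_L)+\delta]+o(n),\qquad H(E^n|W)\le n[H(E|U_0)+\delta]+o(n).$$

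The first bound and (13) yield

$$I(S^n;W)\le H(W)-I(X^n;W|S^n)\le n[I(S;U_0)+O(\delta)]+o(n).$$

Hence
$$H(S^n|W,E^n)=H(S^n|W)-H(E^n|W)\ge n[H(S|E,U_0)-O(\delta)]-o(n).$$
Letting $\delta\to0$ completes the proof. □

## Appendix C
## Proof of Theorem 3

Write $A=A_1$, $B=A_2$, $\eta=h_2(1/3)$ and $\lambda=(\log3)/(3\eta)$. Note that $3\lambda>1$. The pair $(A,B)$ determines $T$, and the source was chosen so that

$$P_{B|A}=P_{S|A}=:\mathsf Q,\qquad H(S|A)=2/3.$$

Sets of time indices are identified with their indicator sequences. A subsequence $T_J$ is padded with blanks outside $J$. Conditional divergences are averaged over the conditioning variables. We use two standard facts.

**(F1)** If two random $n$-sequences over a fixed alphabet differ in $o(n)$ positions on average, each has entropy $o(n)$ given the other. This follows from Fano's inequality and concavity.

**(F2)** If $\nu$ is a product law on at most $n$ coordinates, any law $\mu$ can be coupled with $\nu$ at expected Hamming distance at most $\sqrt{nD(\mu\|\nu)}$ (Marton [19]). By Jensen's inequality, this also applies to conditional divergences.

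The first lemma is the entropy form of the inequality of Kane and Tao [16]. Appendix D proves it together with its equality cases.

**Lemma 1.** *For every p.m.f. $p$ on $\{1,2,3\}$, we have $\Phi(p):=\lambda\sum_jh_2(p_j)-H(p)\ge0$. Equality holds exactly for the uniform p.m.f. and the point masses.*

For a finite random variable $V$ and a set $J\subseteq[1:n]$ determined by $V$, define the *deficit*

$$\Gamma(J|V)=\lambda\sum_{j=1}^3H(A_{j,J}|V)-H(T_J|V).$$

For $i\in J$, let $\pi_i$ be the conditional p.m.f. of $T_i$ given $(V,T_{J\cap[1:i-1]})$. Let $\alpha_{j,i}$ be the conditional probability of $A_{j,i}=1$ given $(V,A_{j,J\cap[1:i-1]})$. Then $\alpha_{j,i}$ is a conditional expectation of $\pi_i(j)$. With $d(\cdot\|\cdot)$ the binary divergence, the chain rule gives

$$\Gamma(J|V)=\mathbb E\sum_{i\in J}\Big[\Phi(\pi_i)+\lambda\sum_jd(\pi_i(j)\|\alpha_{j,i})\Big]\ge0. \tag{14}$$

It also gives

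$$\Gamma([1:n]|V)=\Gamma(J|V)+\Gamma(J^c|V,T_J)+\lambda\sum_jI(A_j^n;T_J|V,A_{j,J}). \tag{15}$$

Every term on the right of (15) is nonnegative.

**Lemma 2** (Information set)**.** *If $\Gamma(J|V)=o(n)$, there is a set $F\subseteq J$, determined by $(V,T_J)$, such that*

$$H(F|V)=o(n),\qquad H(T_J|V)=\mathbb E|F|\log3+o(n),\qquad H(T_J|V,F,T_F)=o(n).$$

The proof is in Appendix E.

### *A. Proof of Converse*

*Step 1: the deficit is small.* For codes of rates (4), the public rate bound, (14) and Fano's inequality give

$$nr\log3-o(n)\le H(T^n|W)\le\lambda\sum_jH(A_j^n|W)\le nr\log3+o(n).$$

Therefore $\Gamma([1:n]|W)=o(n)$, and

$$I(S^n;W|T^n)\le H(W)-I(T^n;W)=o(n).$$

The left side is the divergence of $P_{S^n|T^n,W}$ from $\mathsf Q^n(\cdot|A^n)$. Let $\tilde S^n$ have the latter law given $(T^n,W)$. By (F1) and (F2),

$$H(S^n|W)=H(\tilde S^n|W)+o(n). \tag{16}$$

*Step 2: disjoint information sets.* Fix an integer $M>k$; the $o(n)$ terms may depend on $M$. Start from $V_0=W$ and $J_1=[1:n]$. For $t=1,\dots,M$, apply Lemma 2 to $(J_t,V_{t-1})$ to get $F_t$, and set

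$$V_t=(V_{t-1},F_t),\qquad J_{t+1}=J_t\setminus F_t.$$

The lemma applies at every stage. Indeed, by induction $H(V_t|W)=o(n)$, and (15) gives

$$\Gamma(J_{t+1}|V_t)\le\Gamma([1:n]|V_t)\le\Gamma([1:n]|W)+H(V_t|W)=o(n).$$

Put $V=V_M$ and $n_t=\mathbb E|F_t|$. The variable $V$ is a function of $(W,T^n)$. Conditioning on $V$ instead of $V_{t-1}$ changes any entropy by $o(n)$. Thus

$$H(T_{J_t}|V)=n_t\log3+o(n),\qquad H(T_{J_t}|V,T_{F_t})=o(n). \tag{17}$$

It follows that

$$n_t\le nr+o(n),\qquad \sum_{t=1}^Mn_t\le n,\qquad H(T_{J_{M+1}}|V)\le\frac{n\log3}{M}+o(n). \tag{18}$$

The last bound holds because $J_{M+1}\subseteq J_t$ for every $t$, and some $n_t$ is at most $n/M$.

By (17), $H(T_{F_t}|V)=n_t\log3+o(n)$. So $P_{T_{F_t}|V}$ has divergence $o(n)$ from the uniform law. The chain rule for divergence gives

$$D(P_{A_{F_t}|V}\|P_A^{F_t})=o(n),\qquad D(P_{B_{F_t}|V,A_{F_t}}\|\mathsf Q^{F_t})=o(n). \tag{19}$$

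By (15), $I(A_j^n;T_{F_t}|V,A_{j,F_t})=o(n)$ for each $j$. Combining $j=1$ with (19), and $j=2$ with (17), we obtain

$$D(P_{B_{F_t}|V,A^n}\|\mathsf Q^{F_t})=o(n),\qquad H(B_{J_t}|V,B_{F_t})=o(n). \tag{20}$$

*Step 3: coupling the secret with copies of $B^n$.* Given $(V,A^n)$, generate independent pairs $(B^{(t)},\tilde S_{F_t})$, $1\le t\le M$, as follows. The $n$-sequence $B^{(t)}$ has law $P_{B^n|V,A^n}$, and $\tilde S_{F_t}$ has law $\mathsf Q^{F_t}(\cdot|A_{F_t})$. By (20) and (F2), we can couple them so that they differ in $o(n)$ positions of $F_t$ on average.

Generate $\tilde S_{J_{M+1}}$ independently through $\mathsf Q$. Since the sets $F_t$ are disjoint, $(V,A^n,\tilde S^n)$ has the same law as before. By (20) and (F1),

$$H(B^{(s)}_{J_s}|V,\tilde S_{F_s})=o(n).$$

For $s<t$ we have $F_t\subseteq J_s$. Hence

$$H(\tilde S_{F_t}|V,\tilde S_{F_1},\dots,\tilde S_{F_{t-1}})\le H(\tilde S_{F_t}|V,B^{(1)}_{F_t},\dots,B^{(t-1)}_{F_t})+o(n). \tag{21}$$

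*Step 4: the contribution of each set.* Given $(V,A^n)$, the sequences $B^{(1)}_{F_t},\dots,B^{(t-1)}_{F_t},\tilde S_{F_t}$ are independent. By (20), their joint law has divergence $o(n)$ from that of $t$ independent $\mathsf Q$-outputs of $A_{F_t}$. By convexity, this remains true given only $(V,A_{F_t})$.

Add the first divergence in (19). We find that, given $V$, the tuple
$$(A_{F_t},B^{(1)}_{F_t},\dots,B^{(t-1)}_{F_t},\tilde S_{F_t})$$
has divergence $o(n)$ from $|F_t|$ i.i.d. copies of $(A,O_1,\dots,O_t)$. By (F1) and (F2), the entropy of each subtuple given $V$ is within $o(n)$ of its i.i.d. value. With (21), this gives

$$I(A^n;\tilde S_{F_t}|V,\tilde S_{F_1},\dots,\tilde S_{F_{t-1}})\le n_t\big[H(O_t|O^{t-1})-H(O_t|A)\big]+o(n)=n_t\gamma_t+o(n).$$

Since $\mathsf Q$ is memoryless, the remaining indices contribute at most
$$I(A_{J_{M+1}};\tilde S_{J_{M+1}}|V)\le H(T_{J_{M+1}}|V).$$

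*Step 5: summation.* We have $H(\tilde S^n|V,A^n)=2n/3$ and $H(V|W)=o(n)$. So (16), (18) and Step 4 give

$$H(S^n|W)\le\frac{2n}3+\sum_{t=1}^Mn_t\gamma_t+\frac{n\log3}M+o(n).$$

The sequence $\gamma_t$ is nonnegative and decreasing. Hence, by (18),

$$\sum_tn_t\gamma_t\le n\gamma_{k+1}+\sum_{t\le k}n_t(\gamma_t-\gamma_{k+1})\le n\big[rC_k+(1-kr)\gamma_{k+1}\big]+o(n).$$

Let $n\to\infty$ and then $M\to\infty$. This proves the upper bound in (6).

### *B. Proof of Achievability*

By time-sharing, it suffices to treat $r=1/k$. Apply the direct part of Theorem 2 to blocks of $N$ source letters, with all layers equal to one variable $U$. It shows that

$$(R,(R_j),\Delta)=\tfrac1N\big(I(X^N;U),\,(H(A_j^N|U)),\,H(S^N|U)\big) \tag{22}$$

is achievable for every finite $U$.

Let $N=k(b+3)$. Every ternary sequence of length $N$ has $b$ disjoint sets of $k$ positions on each of which it is constant. Given $T^N$, let $U$ be a uniformly chosen ordered list of $b$ such sets, drawn independently of $S^N$.

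Call the value of $T^N$ on a set its *label*. By symmetry, each label is uniform. Only $3k$ positions lie outside the sets, so

$$H(A_j^N|U)\le b\eta+3k,\qquad H(T^N|S^N,U)\le b(\log3-C_k)+3k\log3. \tag{23}$$

The second bound holds because a label and the $k$ secret bits on its set are distributed as $(T,O^k)$, where $T-A-O^k$.

The number of admissible lists depends only on the type of $T^N$. Hence, given $U$ and this type, $T^N$ is uniform over the compatible sequences. If label $a$ occurs $b_a$ times, permuting the labels produces $b!/(b_1!\,b_2!\,b_3!)$ compatible sequences.

As $b\to\infty$, the law of large numbers gives $b_a/b\to1/3$ in probability. Therefore $H(T^N|U)\ge b\log3-o(N)$. It follows that

$$I(X^N;U)=I(T^N;U)\le N(1-1/k)\log3+o(N).$$

By (23), it also follows that

$$H(S^N|U)=\tfrac23N+H(T^N|U)-H(T^N|S^N,U)\ge N\big(\tfrac23+C_k/k\big)-o(N).$$

Insert these bounds in (22) and let $b\to\infty$. □

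## Appendix D
## Proof of Lemma 1

Put $c=1/\lambda-1=\log_3(9/4)\in(1/2,1)$ and $\phi(x)=cx\ln x-(1-x)\ln(1-x)$. Then $\Phi(p)=\frac{\lambda}{\ln2}\sum_j\phi(p_j)$. By the choice of $\lambda$, it vanishes at the uniform p.m.f.

On the boundary of the simplex, $\Phi(x,1-x,0)=\lambda(1-c)h_2(x)$. This is positive except at the point masses.

Suppose that $\Phi\le0$ at a nonuniform interior point. Then $\Phi$ has a global minimum at such a point, where $\phi'(p_1)=\phi'(p_2)=\phi'(p_3)$. The function $\phi'(x)=c\ln x+\ln(1-x)+c+1$ is strictly concave, so two coordinates agree. Thus $f(x):=2\phi(x)+\phi(1-2x)\le0$ for some $x\in(0,1/2)\setminus\{1/3\}$.

Direct differentiation gives

$$f''(x)=\frac{2\,[(2-c)x-(1-c)]}{x(1-x)(1-2x)}.$$

So $f$ is strictly concave before $x_0=(1-c)/(2-c)<1/3$ and strictly convex after it. Since $f(1/3)=f'(1/3)=0$, we have $f>0$ on $[x_0,1/2]\setminus\{1/3\}$. Since $f(0)=0$, concavity gives $f>0$ on $(0,x_0]$. This is a contradiction. □

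## Appendix E
## Proof of Lemma 2

With the notation of (14), define

$$F=\{i\in J:\tfrac16<\pi_i(1)<\tfrac12\},\qquad F^{(j)}=\{i\in J:\tfrac16<\alpha_{j,i}<\tfrac12\}.$$

Fix $0<\delta<1/12$. Call $i\in J$ *good* if $\pi_i$ is within $\delta$, in maximum norm, of the uniform p.m.f. or of a point mass, and $|\pi_i(j)-\alpha_{j,i}|<\delta$ for all $j$.

By Lemma 1, compactness and Pinsker's inequality, every other index contributes at least a positive constant, depending only on $\delta$, to the sum in (14). So the expected number of indices that are not good is $o(n)$. A good index lies in $F$, and likewise in each $F^{(j)}$, exactly when $\pi_i$ is near uniform.

Letting $n\to\infty$ and then $\delta\to0$, we obtain

$$\mathbb E|F\triangle F^{(j)}|=o(n),\qquad \mathbb E\sum_{i\in J}H(\pi_i)=\mathbb E|F|\log3+o(n),\qquad \mathbb E\!\sum_{i\in J\setminus F}\!\big(1-\max_a\pi_i(a)\big)=o(n). \tag{24}$$

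The middle relation is the second claim of the lemma.

The set $F^{(j)}$ is a function of $(V,A_{j,J})$. By (24) and (F1), $I(F;A_{j,J}|V)=H(F|V)-o(n)$ for each $j$. Since $F$ is a function of $(V,T_J)$, inequality (14) gives

$$0\le\Gamma(J|V,F)=\Gamma(J|V)-(3\lambda-1)H(F|V)+o(n).$$

As $3\lambda>1$, this proves $H(F|V)=o(n)$.

Finally, for $i\in J\setminus F$, let $e_i$ be the difference modulo 3 between $T_i$ and the smallest most likely symbol under $\pi_i$. Set $e_i=0$ elsewhere. The event $i\in J\setminus F$ is determined by $V$ and the earlier symbols of $T_J$. So the last relation in (24) says that $e^n$ has $o(n)$ nonzero entries on average, and (F1) gives $H(e^n)=o(n)$.

The sequence $T_J$ can be rebuilt, one index at a time, from $(V,F,T_F,e^n)$. Hence $H(T_J|V,F,T_F)=o(n)$. □
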